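# Node selection for value function cuts in two-stage stochastic mixed-integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $D^2$-BAC method of Sen and Sherali converts a partial branch-and-bound tree for a second-stage problem into a linear cut on its value function. We ask which nodes such a partial solve should explore. We fix the branching rule and measure a cut by its loss, a weighted $\ell_1$ norm (or the $\alpha$-th power of an $\ell_\alpha$ norm) of its departure from a target. We give a node selection rule whose loss after $N\ge L$ branchings, at a binary first-stage point, is at most $(N+1)/(N+1-L)$ times the least loss obtainable with $L$ branchings. This holds for all such $L$ at once and for any numbers of variables and scenarios. If the cut must pass through a point with $d$ fractional coordinates, $(d+1)L$ takes the place of $L$ in the factor, provided that $N\ge(d+1)L$. For the $\ell_1$ loss, these factors are asymptotically optimal among deterministic rules that learn about nodes only by generating them. If the branching variables must be chosen as well, the problem is NP-hard, even when the loss may grow by a factor $\Delta\approx 2^{(\log s)^{1-\epsilon}}$ and the tree may have $2^\Delta$ leaves, where $s$ is the input size.

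**Key words.** Stochastic Programming – Decomposition – Disjunctive Cuts – Node Selection – Competitive Analysis

## 1. Introduction

This paper takes up a step that is left unspecified in the $D^2$-BAC algorithm of Sen and Sherali [2006] for stochastic mixed-integer programming (SMIP). That algorithm partially solves each scenario subproblem by branch-and-bound (BAB), attaches a lower bounding function to each leaf, and convexifies the resulting disjunction to obtain a cut for the master program. The cut is only as good as the tree, and the algorithm does not say which tree to grow.

If only the value of the cut at the current binary point matters, the answer is classical. That value is the smallest leaf bound, and under a fixed branching rule best-bound search maximizes it for every number of nodes (Fox et al. [1978], Benadé and Hooker [2020]). However, a cut is useful because of its slopes. The cut of Laporte and Louveaux [1993] is also tight, and the choice among tight cuts has a literature of its own (Magnanti and Wong [1981], Bansal and Küçükyavuz [2026]). Slopes depend on many leaves jointly, and node bounds do not show which leaves matter. Methods for deriving inequalities from a tree have been developed by Perregaard and Balas [2001], Qi and Sen [2017], Balas and Kazachkov [2024], and Roland et al. [2026]. Balas and Kazachkov single out the efficient selection of the disjunction as an outstanding question. We know of no guarantee that compares the cut from a growing tree with the best cut from a tree of given size.

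We provide such a guarantee for a fixed branching rule. Our method divides the loss of the current cut among the leaves, and lets each leaf accumulate credit in proportion to its share. At a binary point, it comes within a factor $1+\epsilon$ of the best tree with $L$ branchings after at most $(1+1/\epsilon)L$ branchings. The method does not need to know $L$, and one budget can be shared by all scenarios. By comparison, the standard device of processing every constraint in an optimal basis (Clarkson [1995]) recovers the best loss exactly, but may spend of the order of $nL$ branchings on a single cut with $n$ coefficients. We show that the overhead of approximation is governed by the number of fractional coordinates instead, and we determine it asymptotically for the $\ell_1$ loss.

The closest result that we know comes from approximation theory. For an error that is a *sum* of local errors over the leaves, Binev [2018] obtains the factor $(N+1)/(N+1-L)$, building on Binev and DeVore [2004]. The loss of a cut is not such a sum, since all leaves constrain the same coefficients, and at fractional points Binev's factor is unattainable. Dividing an optimal value by dual prices goes back to Owen [1975]. Spreading payments according to a fractional hitting set is an idea of Cicalese and Laber [2011].

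We treat a single subproblem in Section 2 and many scenarios in Section 3. Section 4 shows that the factor cannot be improved, and that the choice of branching variables is intractable.

## 2. Selecting nodes in a deterministic subproblem

### 2.1. The cuts supported by a tree

Let $X$ be a nonempty polytope of first-stage decisions, and consider
$$f(x)=\operatorname{Min}\{g^\top y \mid Wy\ge r-Tx,\ y\ge0,\ y_j \text{ binary},\ j\in J_2\}.$$
A *branching rule* either assigns finitely many children to a node or declares it *terminal*. The rule may use the LP solution of the node at the current iterate $x^k$, but not the order in which nodes are explored. A *tree* $\mathcal T$ is obtained from the root by finitely many branchings. We write $B(\mathcal T)$ for its branched nodes and $Q(\mathcal T)$ for its leaves.

Each node $q$ carries a lower bounding function $f_q:X\to\Re\cup\{+\infty\}$ with polyhedral epigraph, and the function of a child is at least that of its parent. One may take the value function of the node LP. One may also take the maximum of a global lower bound and the affine dual functions on the path to $q$. With either choice, every cut that $D^2$-BAC can derive from a tree remains available.

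We consider cuts of the form
$$\eta\ \ge\ \phi(x)-u^\top\delta(x),\qquad u\in\Re^n, \tag{1}$$
where the *target* $\phi$ and the functions $\delta_1,\dots,\delta_n$ are given and affine. We assume that $\delta_j\ge0$ on $X$ for all $j$ in an index set $P$, and we put $d=n-|P|$. Given weights $w_j>0$ and $\alpha\ge1$, the *loss* of the cut is
$$\Psi(u)=\sum_j\psi_j(u_j),\qquad \psi_j(t)=w_j|t|^\alpha .$$
The main cases, with $X$ contained in the unit cube, are as follows.

- *Tight cuts at a binary point.* Let $\phi(x^k)=f(x^k)$, and let $\delta_j(x)$ be $x_j$ if $x^k_j=0$ and $1-x_j$ otherwise. Then $d=0$, and (1) describes all cuts that are tight at $x^k$. If $\alpha=1$ and $w=\delta(\hat x)$ for a core point $\hat x$, the loss of $u\ge0$ is the amount by which the cut falls below the target at $\hat x$.
- *Cuts from an unfinished solve.* Let $\phi$ be the incumbent value, and append the constant 1 to the preceding functions $\delta_j$. Its coefficient is the gap left at $x^k$. Again $d=0$.
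- *Cuts through a fractional point $\bar x$.* Use $\delta_j(x)=x_j-\bar x_j$ for the fractional coordinates. Then $d$ is their number.

The cuts that are valid at node $q$ form the set
$$C_q=\{u\mid \delta(x)^\top u\ge\phi(x)-f_q(x)\ \ \forall x\in X\}. \tag{2}$$
It suffices to impose (2) at the vertices of the epigraph, so $C_q$ is a polyhedron. It grows from parent to child, and it is closed under increasing any $u_j$ with $j\in P$. A tree *supports* $u$ if $u\in C_q$ for all of its leaves. Its best cut solves
$$G(\mathcal T)=\operatorname{Min}\{\Psi(u)\mid u\in C_q\ \ \forall q\in Q(\mathcal T)\}, \tag{3}$$
with $G(\mathcal T)=\infty$ in case of infeasibility. Branching never increases $G$. Our benchmark is
$$G^*(L)=\operatorname{Min}\{G(\mathcal T)\mid |B(\mathcal T)|\le L\}.$$
We will use the following observation repeatedly:
$$\text{if }\mathcal T^*\text{ supports }u^*\text{ and }u^*\notin C_q,\text{ then }q\in B(\mathcal T^*). \tag{4}$$
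Indeed, if $q\notin B(\mathcal T^*)$, then the path from the root to $q$ contains a leaf of $\mathcal T^*$, whose set is contained in $C_q$.

### 2.2. Dividing the loss among the leaves

The next result produces weights on the current leaves such that every substantially better cut violates leaves of substantial weight. We adopt the convention $\Psi(u)/\infty=0$.

**Proposition 1.** *If $G(\mathcal T)>0$, there are weights $\mu_q\ge0$, $q\in Q(\mathcal T)$, such that $\sum_q\mu_q\le d+1$ and*
$$\sum_{q:\,u\notin C_q}\mu_q\ \ge\ 1-\frac{\Psi(u)}{G(\mathcal T)}\qquad\forall u\in\Re^n. \tag{5}$$

*Proof.* Write $Q=Q(\mathcal T)$ and $G=G(\mathcal T)$, and let $v\in\Re^d$ denote the part of $u$ indexed outside $P$.

Suppose first that $G=\infty$, and project the sets $C_q$ onto the $v$-space. If the projections had a common point, the componentwise maximum of its liftings would belong to every $C_q$. Hence, by Helly's theorem, some $d+1$ or fewer projections have empty intersection. Giving these leaves weight 1 and the others weight 0 yields (5).

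Now let $\bar u$ solve (3). The optimality conditions provide a subgradient $\gamma\in\partial\Psi(\bar u)$ of the form $\gamma=\sum_{q\in Q}\pi^q$, where $\pi^q$ is a nonnegative combination of the normals $\delta(x)$ of the constraints of $C_q$ that are active at $\bar u$. Thus
$$\pi^q_j\ge0\ \ (j\in P),\qquad (\pi^q)^\top(u-\bar u)\ge0\ \ (u\in C_q). \tag{6}$$
For $j\in P$, put $\beta_{qj}=\pi^q_j/\gamma_j$ if $\gamma_j>0$, and $\beta_{qj}=0$ otherwise. In the latter case all $\pi_j^q$ vanish, and $\psi_j(\bar u_j)=0$ because $0\in\partial\psi_j(\bar u_j)$. Define affine functions of $v$ by
$$s_q(v)=\sum_{j\in P}\beta_{qj}\psi_j(\bar u_j)-\sum_{j\notin P}\pi^q_j(u_j-\bar u_j),\qquad s_0(v)=\sum_{j\notin P}\big[\psi_j(\bar u_j)+\gamma_j(u_j-\bar u_j)\big].$$
Their sum over $Q_0=Q\cup\{0\}$ is identically $G$.

Fix $u$, and let $F=\{q\in Q\mid u\notin C_q\}$. For $q\in Q\setminus F$, convexity and (6) give
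$$\sum_{j\in P}\beta_{qj}\psi_j(u_j)\ \ge\ \sum_{j\in P}\beta_{qj}\psi_j(\bar u_j)+\sum_{j\in P}\pi^q_j(u_j-\bar u_j)\ \ge\ s_q(v).$$
Convexity also gives $\sum_{j\notin P}\psi_j(u_j)\ge s_0(v)$. All left-hand sides are nonnegative, and $\sum_q\beta_{qj}\le1$. Writing $s^+=\max\{s,0\}$, we obtain
$$\Psi(u)\ \ge\sum_{q\in Q_0\setminus F}s_q(v)^+ . \tag{7}$$

It remains to remove the dependence on $v$. Consider the polyhedron
$$\Lambda=\Big\{\xi\in\Re_+^{Q_0}\ \Big|\ \sum_q\xi_qs_q\equiv G\Big\}.$$
The identity amounts to $d+1$ linear equations, so each vertex $\xi^i$ has a support $I_i$ of at most $d+1$ elements. The all-ones vector $e$ belongs to $\Lambda$, and every recession direction is nonnegative. Hence $e\ge\sum_i\lambda_i\xi^i$ for some convex combination of vertices. Put $\mu_q=\sum_{i:\,q\in I_i}\lambda_i$. These weights do not depend on $u$, and they sum to at most $d+1$. By (7),
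$$\Psi(u)\ \ge\ \sum_i\lambda_i\sum_{q\in Q_0\setminus F}\xi^i_q\,s_q(v)^+\ \ge\ G\sum_{i:\,I_i\cap F=\emptyset}\lambda_i\ \ge\ G\Big(1-\sum_{q\in F}\mu_q\Big).\qquad\square$$

For $\alpha=1$, problem (3) can be written as an LP with one block of multipliers per leaf, like the epi-reverse polar of $D^2$-BAC. The vectors $\pi^q$ are then dual variables. If also $d=0$ and $G$ is finite, the weights are simply
$$\mu_q=(\pi^q)^\top\bar u/G,$$
the fraction of the dual objective that is contributed by leaf $q$.

### 2.3. The credit rule

The method is summarized in Figure 1. Let $\mathcal T_N$ denote its tree after $N$ branchings, or its final tree if it stops earlier.

> **0. Initialize.** Let $\mathcal T$ consist of the root, with credit $0$.
>
> **1. Generate the cut.** Solve (3). If $G(\mathcal T)=0$, stop. Otherwise compute the weights of Proposition 1, and let $Q^+$ be the set of nonterminal leaves with $\mu_q>0$. If $Q^+$ is empty, stop.
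>
> **2. Distribute credit and branch.** Let $\chi_q$ denote the credit of $q$, and let $t=\min_{q\in Q^+}(1-\chi_q)/\mu_q$. Add $t\mu_q$ to $\chi_q$ for each $q\in Q^+$. Branch on one leaf whose credit is now 1, give its children credit 0, and return to Step 1.

**Fig. 1.** The credit rule

**Proposition 2.** *For any fixed branching rule, and all integers $L\ge0$ and $N\ge(d+1)L$,*
$$G(\mathcal T_N)\ \le\ \frac{N+1}{N+1-(d+1)L}\;G^*(L). \tag{8}$$
*In particular, the factor is at most $1+\epsilon$ for $N=\lfloor(d+1)(1+1/\epsilon)L\rfloor$.*

*Proof.* We may assume that $G^*(L)<G(\mathcal T_N)$. Let $\mathcal T^*$ and $u^*$ attain $G^*(L)$, and put
$$\rho=1-G^*(L)/G(\mathcal T_N)\in(0,1].$$
For $i\le N$ we have $G(\mathcal T_i)\ge G(\mathcal T_N)$. By (5), the leaves of $\mathcal T_i$ with $u^*\notin C_q$ have total weight at least $\rho$. By (4), they all belong to $B(\mathcal T^*)$, and so they are nonterminal. Hence the method does not stop at any of $\mathcal T_0,\dots,\mathcal T_N$. Let $t_0,\dots,t_N$ be the step lengths used at these trees.

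In step $i$, the nodes of $B(\mathcal T^*)$ receive credit at least $\rho t_i$. There are at most $L$ such nodes, and no credit ever exceeds 1. Therefore
$$\rho\sum_i t_i\le L.$$
On the other hand, step $i$ issues credit at most $(d+1)t_i$, and the $N+1$ nodes branched in these steps hold credit 1 each. Therefore
$$N+1\le(d+1)\sum_i t_i.$$
It follows that $\rho\le(d+1)L/(N+1)<1$. Thus $G(\mathcal T_N)$ is finite, and (8) follows by rearranging. $\square$

*Remark 1.* The method may start from any tree, such as the one that solved the subproblem at $x^k$. The same proof applies, with $N$ and $L$ counting only additional branchings. A round of cutting planes at a node can be treated as a branching with one child, so branch-and-cut is covered as well.

*Remark 2.* Suppose that the rule also branches on first-stage binaries, with $f_q=+\infty$ outside the bounds of the node. Let $u^*$ give a tight Lagrangian cut (Zou et al. [2019]) of least loss at a binary point. Suppose that BAB with this rule needs $L$ branchings to verify the validity of $u^*$ when $u^*$ is supplied in advance. By (8), the credit rule finds a tight cut of loss at most $(1+\epsilon)\Psi(u^*)$ within $(1+1/\epsilon)L$ branchings. In terms of branchings, finding a nearly best cut costs only a constant factor more than checking the best one.

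*Remark 3.* Let $X$ be the bounded LP relaxation of a mixed-integer program, and let $\delta$ list the nonbasic slacks at a vertex. Take $\phi\equiv1$, and let $f_q$ be 0 on the node relaxation and $+\infty$ elsewhere. Then (1), with $\eta=0$, describes the disjunctive cuts $u^\top\delta(x)\ge1$, and $d=0$. With $\alpha=2$ and $w=e$, Proposition 2 concerns the Euclidean depth of the cut in the nonbasic space. This depth is at least $\sqrt{1-L/(N+1)}$ times the best depth available from $L$ branchings under the same rule.

### 2.4. An illustration of the credit rule

A *chain of length $l$* consists of $l$ nonterminal nodes with a common function. Each of them has two children, namely the next node of the chain and a terminal node, except that both children of the last node are terminal. We show in §4.1 how such trees arise from 0–1 subproblems.

Let $X$ be the unit cube, $x^k=0$, $\phi\equiv1$ and $\alpha=1$. Suppose that the current leaves are the first nodes of $n$ chains, that chain $j$ has the function $1-x_j$, and that terminal nodes have the function 1. Chain $j$ imposes $u_j\ge1$ until it is exhausted. Thus $G$ is the sum of the $w_j$ over the unexhausted chains, and $\mu_j=w_j/G$. All leaves have the same bound at $x^k$, so bounds offer no guidance.

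Take $w=(5,3,2)$, with chain 1 very long and chains 2 and 3 of lengths 2 and 1. The credit rule branches in chains $1,2,1,3,1,2$, and the successive losses are $10,10,10,8,8,5$. The best losses with one, two and three branchings are $8$, $7$ and $5$.

Two simpler rules fail on instances of this kind.

- *Branch on the leaf of largest weight.* Take one very long chain with $w_1=2$, and $n-1$ chains of length 1 with $w_j=1$. The loss stays at $n+1$, although $n-1$ branchings would reduce it to 2.
- *Branch on all leaves of positive weight in turn.* Take one chain of length $L$ with $w_1=1$, and $n-1$ very long chains of negligible weight. Nothing improves during the first $n(L-1)$ branchings, although $L$ branchings would remove almost all of the loss.

### 2.5. A depth-first variant

The credit rule stores the tree and solves (3) at every step. For $d=0$ and $\alpha=1$, both can be avoided at the price of a logarithmic factor and a worse dependence on $\epsilon$. We adapt the multiplicative updates of online covering (Buchbinder and Naor [2009]).

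Scale $\delta$ so that $w=e$. Suppose that we are given $L\ge1$, $\Gamma>0$ and $0<\epsilon\le1$ with $G^*(L)\le\Gamma$. Put $a=\epsilon^2\Gamma/(4L)$, and start with $u=(1+\epsilon)\Gamma e/n$. A *pass* is a depth-first search from the root that treats each node $q$ as follows.

If $C_q=\emptyset$, we branch. Otherwise, let
$$u'=\operatorname{argmin}\Big\{\sum_j\big(z_j\ln(z_j/u_j)-z_j\big)\ \Big|\ z\in C_q,\ z\ge0\Big\},$$
and move the current vector along the curve $u_j(t)=u_j(u_j'/u_j)^t$, $0\le t\le1$. If $q$ is nonterminal and $\|u\|_1$ has grown by $a$ before $t=1$, we stop there and branch. If $t=1$ is reached, we fathom $q$.

Whenever $\|u\|_1$ reaches $(1+2\epsilon)\Gamma$, we abandon the pass, rescale $u$ to norm $(1+\epsilon)\Gamma$, and begin a new pass. Only $u$ and the search stack are stored, and each convex program involves a single node.

**Proposition 3.** *Under these assumptions, some pass is completed and yields a valid cut of loss at most $(1+2\epsilon)\Gamma$. The number of branchings over all passes is at most $(5L/\epsilon)(1+4\epsilon^{-2}\ln n)$.*

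*Proof.* Since $C_q$ is closed under increasing coordinates, $u'$ is positive. With $\pi_j=\ln(u'_j/u_j)$, optimality gives $\pi^\top(z-u')\ge0$ for all nonnegative $z\in C_q$. Taking $z=u'+e_j$ shows that $\pi\ge0$. Thus $u$ only increases during a pass, fathomed nodes remain satisfied, and a completed pass yields a valid cut.

Choose a tree $\mathcal T^*$ with at most $L$ branchings that supports some $u^*\ge0$ with $\|u^*\|_1=\Gamma$. This is possible because coordinates may be increased. By (4), nodes with $C_q=\emptyset$ belong to $B(\mathcal T^*)$. Every other branching adds $a$ to the norm, so a pass makes at most $L+\epsilon\Gamma/a\le5L/\epsilon$ branchings.

Let $\Phi=\sum_ju_j^*\ln u_j$, which does not decrease within a pass. At a node outside $B(\mathcal T^*)$ we have $u^*\in C_q$, and so
$$\frac{d\Phi}{dt}=\pi^\top u^*\ \ge\ \pi^\top u'\ \ge\ \pi^\top u(t)=\frac{d\|u(t)\|_1}{dt}.$$
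In an abandoned pass the norm grows by $\epsilon\Gamma$, of which at most $aL$ occurs at nodes of $B(\mathcal T^*)$. Rescaling lowers $\Phi$ by $\Gamma\ln\frac{1+2\epsilon}{1+\epsilon}\le\frac{\epsilon\Gamma}{1+\epsilon}$. The net gain is therefore at least
$$\epsilon\Gamma-\frac{\epsilon^2\Gamma}{4}-\frac{\epsilon\Gamma}{1+\epsilon}\ \ge\ \frac{\epsilon^2\Gamma}{4}.$$
At the start of any pass, $\Phi$ exceeds its initial value by at most $\Gamma\ln n$. Hence at most $4\epsilon^{-2}\ln n$ passes are abandoned. $\square$

## 3. Selecting nodes across scenarios

Consider now an SMIP with finitely many scenarios $\omega$, having probabilities $p(\omega)>0$. Each scenario has its own target $\phi_\omega$, branching rule, and tree with loss $G_\omega$. The functions $\delta$ and $\Psi$ are common to all scenarios. As in $D^2$-BAC, the master program receives the average cut
$$\eta\ \ge\ E[\phi_{\tilde\omega}(x)]-E[u(\tilde\omega)]^\top\delta(x). \tag{9}$$
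Let $G=\sum_\omega p(\omega)G_\omega$. By convexity, the loss of (9) is at most $G$. The two are equal when $d=0$ and $\alpha=1$, since the optimal vectors $u(\omega)$ are then nonnegative. Let $G^*(L)$ be the least value of $G$ obtainable with $L$ branchings in total, distributed among the scenarios in any manner.

We apply the credit rule to the leaves of all trees together. If some $G_\omega$ is infinite, we use the weights of one such scenario. Otherwise we multiply the weights of scenario $\omega$ by $p(\omega)G_\omega/G$, taking them to be zero if $G_\omega=0$.

**Proposition 4.** *With these weights, (8) holds for the expected loss $G$, where $N$ and $L$ count branchings over all scenarios.*

*Proof.* The weights sum to at most $d+1$. Consider any vectors $u(\omega)$. If $G=\infty$, the leaves that they violate have weight at least 1. If $0<G<\infty$, then (5) shows that these leaves have weight at least
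$$\sum_{\omega:\,G_\omega>0}\frac{p(\omega)G_\omega}{G}\Big(1-\frac{\Psi(u(\omega))}{G_\omega}\Big)\ \ge\ 1-\frac{E[\Psi(u(\tilde\omega))]}{G}.$$
Thus (5) holds for the collection of trees, and (4) holds within each tree. The proof of Proposition 2 now applies without change. $\square$

The factor does not depend on the number of scenarios, and each step re-solves (3) only for the scenario whose tree has changed. If $x^k$ is binary and $\phi_\omega(x^k)=f(x^k,\omega)$, then (9) is tight at $x^k$ as soon as $G$ is finite. The usual finite convergence argument for a binary first stage is therefore unaffected.

## 4. Limits on the choice of a tree

### 4.1. The factor is best possible

Call a node selection rule *admissible* if, for each node generated so far, it knows the function $f_q$ and whether $q$ is terminal, but it knows nothing about the other nodes. It may be told $N$ and $L$. The credit rule is admissible.

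**Proposition 5.** *Suppose that $\alpha=1$ or $d=0$. Let $\kappa\ge1$, and let $c<\kappa/(\kappa-d-1)$, with $c$ arbitrary if $\kappa\le d+1$. For every deterministic admissible rule, there are an integer $L$ and a single 0–1 subproblem on which the loss after $N=\lfloor\kappa L\rfloor$ branchings exceeds $cG^*(L)$. Here $X$ is a unit cube, $w=e$, and the cuts are tight at a point with $d$ fractional coordinates. For $d=0$, all node functions are affine.*

*Proof.* Choose integers $1\le R<K$ such that
$$R/K<(d+1)/\kappa\qquad\text{and}\qquad K/(K-R+2)>c.$$
This is possible by taking $K$ large and $R/K$ close to $\min\{1,(d+1)/\kappa\}$.

There will be $m=(d+1)K$ chains $(i,j)$, where $i=0,\dots,d$ is the *group* and $j=1,\dots,K$. Let $n=m+d$, $X=[0,1]^n$, $\bar x=(0,e/2)\in\Re^m\times\Re^d$, $\delta(x)=x-\bar x$ and $\phi\equiv1$. Write $u=((u_{ij}),v)$, and put
$$b_0(v)=1-e^\top v/2,\qquad b_i(v)=v_i/2\quad(i\ge1),$$
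so that $\sum_ib_i(v)=1$. With $U=[0,2]^n$ and $U_{ij}=\{u\in U\mid u_{ij}\ge b_i(v)\}$, define
$$h_{ij}(x)=\max_{u\in U_{ij}}\{1-u^\top\delta(x)\},\qquad H(x)=\max_{u\in U}\{1-u^\top\delta(x)\}.$$
For $d=0$, these functions reduce to $1-x_j$ and $1$, as in §2.4.

The top of the tree is a binary tree with $m-1$ branched nodes, whose function is the constant $\min_{i,j}\min_X h_{ij}$. Its $m$ leaves are the first nodes of the chains. Chain $(i,j)$ has the function $h_{ij}$, and terminal nodes have the function $H$.

Every $u\in U$ is valid at the terminal nodes, and every $u\in U_{ij}$ is valid on chain $(i,j)$. Conversely, a cut that is valid on this chain satisfies $u_{ij}\ge b_i(v)$. To see this, note that $X$ contains a point $x^{ij}$ with $u^\top\delta(x^{ij})=u_{ij}-b_i(v)+b_i(0)$ for all $u$, and that $h_{ij}(x^{ij})\le1-b_i(0)$. Consequently, as long as no chain is exhausted, the loss is at least
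$$K\sum_i\big(b_i(v)^+\big)^\alpha\ \ge\ K.$$

Run the given rule with all chains of length $N+1$, and let $N_{ij}$ be its number of branchings in chain $(i,j)$. Some group $i$ receives at most $N/(d+1)$ branchings. The $R$ least explored chains of this group receive at most $RN/(K(d+1))$ in total. Shorten each of these chains to length $N_{ij}+1$. The rule sees no difference, and so it ends with loss at least $K$.

On the modified instance, branching the top of the tree and exhausting the $R$ shortened chains takes at most
$$m-1+R+\frac{R\kappa}{K(d+1)}\,L$$
branchings, which is at most $L$ for large $L$. Take $v=2e_i$ if $i\ge1$, and $v=0$ if $i=0$. Then $b_i(v)=1$, and the other functions $b_{i'}$ vanish at $v$. Set $u_{ij}=1$ on the remaining $K-R$ chains of group $i$, and set all other $u_{i'j}$ to zero. This cut is supported, and so $G^*(L)\le K-R+2$.

Finally, we realize the tree by a subproblem. Label a node $q$ at depth $t$ by the binary string $(a_1,\dots,a_t)$ of its path, and let the rule branch on $y_{t+1}$ if $q$ is nonterminal. Minimize $z$ subject to
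$$z\ \ge\ f_q(x)-M\sum_{l\le t}\big[a_l(1-y_l)+(1-a_l)y_l\big]\qquad\text{for all nodes }q,$$
with one row for each affine piece of $f_q$. Here $M$ is twice the difference between the largest and smallest values of the node functions on $X$. The LP at node $q$ has value at least $f_q(x)$. Equality is attained by setting the unfixed variables to $1/2$, because every node off the path to $q$ then has a sum of at least $1/2$. Every binary $y$ gives $z=H(x)$. Hence $f=H$, and $f(\bar x)=1=\phi(\bar x)$. $\square$

*Remark 4.* For $d=0$, randomization can save at most a constant factor in branchings. Take $K\ge2$ long chains, shorten a uniformly random one to length $D$, and let $L=K-1+D$. Within $KD/2$ branchings, a deterministic rule exhausts this chain with probability at most $1/2$. Hence, on one of these instances, a randomized rule is left with at least $K/(K-1)$ times the best loss with probability at least $1/2$. For large $D$, the budget $KD/2$ is close to $KL/2$.

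### 4.2. Choosing the branching variables

We now compare against all trees that branch on second-stage binaries, with the node LP value functions as the $f_q$. If the cut is given, a supporting tree can be found in time $s^{O(\log L)}$ whenever one with $L\ge2$ branchings exists, where $s$ is the input size. This follows from the recursion used by Beame and Pitassi [1996] for tree-like resolution. The situation changes when the cut is unknown.

For a monotone Boolean formula $\mathcal F$, let $\operatorname{opt}(\mathcal F)$ be the least number of true inputs in a satisfying assignment. Alekhnovich et al. [2001] used this problem to prove the hardness of approximating proof lengths. We rely on the gap reduction of Dinur and Safra [2004]: for every fixed $\epsilon\in(0,1)$, given a formula of size $s'$ and an integer $L\ge1$, it is NP-hard to distinguish $\operatorname{opt}(\mathcal F)\le L$ from $\operatorname{opt}(\mathcal F)>2^{(\log s')^{1-\epsilon}}L$.

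**Proposition 6.** *Fix $\epsilon\in(0,1)$. Consider a 0–1 subproblem of size $s$ with $X=[0,1]^n$ and $f(0)=1$, and cuts $\eta\ge1-u^\top x$ with loss $\|u\|_1$. Put $\Delta=\lfloor2^{(\log s)^{1-\epsilon}}\rfloor$. Given $L\le n$, it is NP-hard to distinguish between the following cases.*

*(a) Some tree with at most $L$ branchings supports a cut of loss at most $L$.*

*(b) No tree with at most $2^\Delta$ leaves supports a cut of loss at most $\Delta L$.*

*Proof.* Let $\mathcal F$ have $n$ inputs, no constants, and gates of fan-in two. Introduce binary variables $y_j$, a variable $z\ge0$, and a variable $a_i\ge0$ for each input and gate $i$. Minimize $z$ subject to
$$z\ge1-x_j-2y_j,\qquad a_j\ge2y_j-1\qquad(j=1,\dots,n),$$
$$a_i\ge a_{i'},\ \ a_i\ge a_{i''}\quad(i=i'\vee i''),\qquad a_i\ge a_{i'}+a_{i''}-1\quad(i=i'\wedge i''),\qquad z\ge a_{\rm out}.$$
Consider the node that fixes $y_j=0$ on $J^-$ and $y_j=1$ on $J^+$. By induction, each $a_i$ is at least the Boolean value of $i$ when exactly the inputs in $J^+$ are true. These values are feasible when the unfixed $y_j$ equal $1/2$. Hence
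$$f_q(x)=\max\Big\{\mathcal F(J^+),\ \max_{j\in J^-}(1-x_j)\Big\}, \tag{10}$$
where the second term is omitted if $J^-$ is empty. In particular, $f(0)=1$.

Suppose that $J$ is a smallest satisfying set. Branch on its variables one after another, always continuing in the child with $y_j=1$. The leaves have the functions $1-x_j$, $j\in J$, and $1$. They support the cut $\eta\ge1-\sum_{j\in J}x_j$. Thus $\operatorname{opt}(\mathcal F)\le L$ implies (a).

Conversely, suppose that a tree with at most $2^\Delta$ leaves supports $u$, where we may assume that $u\ge0$. Call $j$ *heavy* if $u_j\ge1/(\Delta+1)$. We descend from the root in the manner of Pudlák and Impagliazzo [2000]. At a heavy variable we take the child $y_j=1$, and at any other variable we take the child with fewer leaves below it. There are at most $\Delta$ steps of the second kind. At the leaf that is reached, we therefore have
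$$\sum_{j\in J^-}u_j<1,\qquad |J^+|\le(\Delta+1)\|u\|_1+\Delta.$$
At the incidence vector of $J^-$, the right-hand side of the cut is positive, whereas (10) equals $\mathcal F(J^+)$. Validity forces $\mathcal F(J^+)=1$. If $\|u\|_1\le\Delta L$, it follows that
$$\operatorname{opt}(\mathcal F)\le(\Delta+1)(\Delta L+1)\le4\Delta^2L.$$
Since $s$ is polynomial in the formula size $s'$, we have $4\Delta^2\le2^{(\log s')^{1-\epsilon/2}}$ for large $s'$. The theorem of Dinur and Safra, applied with $\epsilon/2$, completes the proof. $\square$

In the tree constructed for case (a), each leaf LP has an affine value function near $x=0$. Its optimal dual solutions therefore reproduce the functions used above, and the result also holds for the affine leaf functions of $D^2$-BAC. Unless P = NP, no polynomial-time method can extend the guarantee (8) to all choices of branching variables.

## 5. Conclusions

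Under a fixed branching rule, the partial solves of $D^2$-BAC can be organized so as to compete with the best tree in hindsight. The weights that guide the search come from the cut generation problem itself. At a binary point, twice as many branchings as the best tree give a loss within a factor of two, whatever the numbers of variables and scenarios. For cuts through a point with $d$ fractional coordinates and the $\ell_1$ loss, the worst-case number of branchings is multiplied by $d+1$. Thus the extreme point property that makes the cuts of Sen and Sherali tight also makes good trees inexpensive to find.

Our guarantees count branchings and concern one master iteration. We have not tested the methods computationally, and we do not bound their effect on the number of master iterations. The optimal factor remains open for randomized rules, and for $\alpha>1$ when $d>0$.
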